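# Nearly second-order accuracy of bootstrap testing in the threshold framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursive residual bootstrap for the supremum Lagrange multiplier (supLM) test of a linear autoregression against a threshold autoregression. Giannerini, Goracci and Rahbek established its first-order validity, and their simulations show an accuracy that first-order theory cannot explain. We prove that its null rejection probability is $\alpha+O(n^{-1+\epsilon})$ for every $\epsilon>0$. The result holds for a fixed stationary autoregression of exact order $p$, a delay $d\le p$, a fixed range of thresholds, and iid innovations with a smooth, positive, rapidly decaying density. The residuals are not smoothed and every threshold in the range is searched. The statistic is not asymptotically pivotal, and the proof uses no Edgeworth expansion. We show instead that a slightly smoothed version of its finite-sample distribution function has almost bounded second derivatives with respect to the data generating process.

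## 1 Introduction

A threshold autoregression (Tong, 1990) is usually fitted only after a test has rejected linearity. The threshold is not identified under the null hypothesis, so the statistic is maximised over it (Davies, 1977). Chan (1990) found the limit law of the maximum, and Hansen (1996) showed how to simulate it. Giannerini, Goracci and Rahbek (2022), hereafter GGR, calibrate the supLM statistic by resampling residuals and regenerating the series, and they establish the consistency of this bootstrap. In their simulations its size is close to nominal with fifty observations.

Consistency does not account for such accuracy, and the usual higher-order theory does not apply. Bootstrap refinements are normally derived for asymptotically pivotal statistics that admit an Edgeworth expansion (Beran, 1988; Bose, 1988; Hall, 1992). The limit law of the supLM statistic depends on the unknown law of the series. Moreover, rejection is a boundary crossing by the score process. Even for a random walk, crossing probabilities contain an overshoot term of order $n^{-1/2}$ that depends on the whole step distribution (Siegmund, 1979). Here the steps also determine the order in which they are summed, and in the bootstrap they are discrete.

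In this paper we prove that the error in rejection probability of the GGR test is nevertheless $O(n^{-1+\epsilon})$. The conditions are those of Assumption 1: a stationary null model of exact order $p\ge d$, a fixed threshold range, and a smooth positive innovation density with all moments. To our knowledge, no bound of smaller order than $n^{-1/2}$ has been published for this test.

The closest idea in the literature is due to Davidson and MacKinnon (1999). They observed that a bootstrap test gains an order of accuracy when the statistic is asymptotically independent of the estimated null model. Their argument presupposes that the finite-sample law of the statistic varies smoothly with that model, and proving this is our main task. Koike (2024) obtains second-order accuracy for certain wild bootstraps of maxima, for independent vectors whose covariance matrix is not close to singular. Cattaneo, Masini and Underwood (2026) give bootstrap couplings for empirical processes indexed by VC-type classes, at rates slower than $n^{-1/2}$.

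The proof extracts an exactly Gaussian component from the score process and analyses it over dyadic scales. It borrows several tools:

- splitting of Markov chains (Nummelin, 1978) and of smooth components (Bally and Caramellino, 2016);
- the soft maximum (Chernozhukov, Chetverikov and Kato, 2013);
- a multiresolution of the type of Alpert (1993);
- a moment inequality for stable algorithms (Bousquet, Klochkov and Zhivotovskiy, 2020).

We also use the fact that few dyadic cells are nearly maximal. Its analogue for Brownian motion appears in Grill, Valko and Munos (2018).

Section 2 defines the statistic, and Section 3 states the results. Section 4 gives two practical consequences. The proofs are in Section 5, with four auxiliary lemmas in the Supplement.

### 1.1 Notation

$P^*$ is probability given the data, $\boldsymbol\delta_e$ is a point mass, and $\mu\psi=\int\psi\,d\mu$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Negligible terms are often omitted.

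We fix a small $\delta\in(0,1/10)$ and integers $K$ with $(\log n)^2\le K=n^{o(1)}$, and set
$$L=K^2,\qquad h=n^{-1+\delta},\qquad \beta=1/h .$$
We write $a\lesssim b$ if $|a|\le K^Cb$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^{C\delta}b$ for large $n$, with $C$ independent of $\delta$. All other constants $c,C$ may depend on $\delta$ and on the true model, unless stated otherwise.

## 2 Preliminaries

Let $x_t=(X_{t-1},\dots,X_{t-p})^\top$, $z_t=(1,x_t^\top)^\top$ and $U_t=X_{t-d}$. The model is
$$X_t=\theta^\top z_t+\Psi^\top z_t\,I(U_t\le r)+\varepsilon_t,\qquad t=1,\dots,n .$$
The null hypothesis is $\Psi=0$, with true parameter $\theta_0=(\phi_0,\dots,\phi_p)^\top$. We call $U_t$ the *location* of observation $t$.

Let $e_t$ be $X_t$ minus any fixed linear function of $z_t$, and put
$$S(r)=n^{-1/2}\sum_t z_te_tI(U_t\le r),\qquad M(r)=n^{-1}\sum_t z_tz_t^\top I(U_t\le r).$$
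Write $S=S(\infty)$, $M=M(\infty)$, and $\Pi a(r)=a(r)-M(r)M^{-1}a(\infty)$ for a function $a$ of $r$. Define
$$Z(r)=\Pi S(r),\qquad \Sigma(r)=\Pi M(r),\qquad \tilde\sigma^2=\frac{\sum_te_t^2-S^\top M^{-1}S}{n-p-1}.$$
These three quantities do not depend on the linear function chosen. The supLM statistic is
$$T_n=\sup_{r\in[r_L,r_U]}T_n(r),\qquad T_n(r)=Z(r)^\top\{\tilde\sigma^2\Sigma(r)\}^{-1}Z(r),\tag{1}$$
with $T_n(r)=0$ if a matrix is singular. Its null limit $T_\infty$ is the square of a supremum norm of a continuous centred Gaussian process (Chan, 1990).

## 3 The bootstrap

Let $\tilde\theta$ be the least squares estimator under the null, and let $\hat F$ be the empirical law of the residuals, which has mean zero. The bootstrap series starts from the observed initial values and follows
$$X_t^*=\tilde\theta^\top z_t^*+\varepsilon_t^*,\qquad \varepsilon_t^*\ \text{iid with law }\hat F .$$
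Let $T_n^*$ be the statistic (1) of this series. The bootstrap $p$-value is $p_n^*=P^*(T_n^*\ge T_n)$.

### 3.1 Bootstrap asymptotic theory

**Assumption 1.**

1. $1\le d\le p$, and $r_L<r_U$ are fixed.
2. The polynomial $1-\sum_{i=1}^p\phi_iw^i$ has no zero in $|w|\le1$, and $\phi_p\ne0$.
3. The $\varepsilon_t$ are iid with mean zero. Their law $F$ has a positive $C^2$ density $f$, and $\int|e|^m(f+|f'|+|f''|)\,de<\infty$ for every $m$.
4. The initial values are independent of $(\varepsilon_t)_{t\ge1}$ and have all moments.

Both fixed and stationary initial values are allowed. We choose $K$ so that the integrals in item 3 over $|e|>K$ are negligible and the initial values are at most $K$ in absolute value w.o.p. We then condition on the initial values. A signed measure is *light* if its mass and all its absolute moments outside $[-K^C,K^C]$ are negligible.

To treat $F$ and $\hat F$ together, we let the locations differ slightly from the lagged values. A *model* $(\theta,Q)$ has iid pairs $(\varepsilon_t,\eta_t)\sim Q$ with $|\eta_t|\le1$, and
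$$X_t=\theta^\top z_t+\varepsilon_t,\qquad X^\circ_t=\theta^\top z^\circ_t+\varepsilon_t+h\eta_t,\qquad U_t=X^\circ_{t-d}.$$
Both series start from the given initial values. The statistic is computed from $(z_t,X_t,U_t)$ as in Section 2. The *discrepancy* $\Delta_t=(x_t^\circ-x_t)/h$ obeys $\Delta_{t+1}=\mathsf A\Delta_t+\iota\eta_t$, where $\mathsf A$ is the companion matrix and $\iota$ is the first unit vector. A law on $\mathbb R$ is identified with the model in which $\eta=0$.

**Definition 2.** Fix a large $R$, a small $\rho$, and then a large integer $k$. A model is *admissible* if it has the following two properties.

1. $|\theta-\theta_0|\lesssim n^{-1/2}$. The law of $\varepsilon$ is light, has $E\varepsilon^2\le C$, and has a density $\lesssim1$. The density of $\varepsilon+h\eta$ is at most $n^C$.
2. Either $\eta=0$ and the density of $\varepsilon$ is at least $c$ on $[-R,R]$, or the law of $(\varepsilon_1,\dots,\varepsilon_k,\sum_{j\le k}\mathsf A^{k-j}\iota\eta_j)$ dominates $c$ times Lebesgue measure on $[-R,R]^k\times\{|\Delta|\le\rho\}$.

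A mixture of laws of the same type that satisfy property 1 is admissible whenever an admissible component has weight at least $c$.

Next we smooth the statistic on the scale $h$. Let $\mathcal R$ be a dyadic grid of $[r_L,r_U]$ with mesh in $[n^{-4}/2,n^{-4}]$, together with the initial values lying in that interval. For $y>0$ put
$$\Omega(r)=y\tilde\sigma^2\Sigma(r),\qquad q_r=T_n(r)/y,\qquad \Xi=\sum_{r\in\mathcal R}e^{\beta(q_r-1)},\qquad G(y;\theta,Q)=E\chi(\Xi).$$
Here $\chi$ is smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\ell$ be an independent variable with survival function $\chi$. The relation $\{\Xi\le\ell\}=\{\tilde T\le y\}$ defines a variable $\tilde T$ with distribution function $G$. Throughout, $y$ ranges over a compact subset of $(0,\infty)$.

A *direction* is a signed kernel $\nu(z,\cdot)$ for the innovation pair, with two properties.

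- It is a sum of boundedly many terms, each a polynomial in $z$ times a light signed measure whose $\varepsilon$-coordinate is translated by $u^\top z$. The polynomial has degree at most two and coefficients $\lesssim1$, the measure has variation $\lesssim1$, and $|u|\lesssim n^{-1/2}$.
- It has total mass zero, and $\int\varepsilon\,d\nu(z,\cdot)=\vartheta^\top z$ for a vector $\vartheta$, its *drift*.

In a model with $\eta=0$, directions also have $\eta=0$.

Let $G[\nu_s]$ be the integral of $\chi(\Xi)$ when $Q$ is replaced by $\nu(z_s,\cdot)$ at time $s$ only. Define $G[\nu_s,\nu'_t]$ likewise, and set
$$\partial_\nu G=\sum_sG[\nu_s],\qquad \partial_\nu\partial_{\nu'}G=\sum_{s\ne t}G[\nu_s,\nu_t'].$$
For directions not depending on $z$, these are the ordinary derivatives in $Q$.

**Proposition 3 (Smoothness).** *Let Assumption 1 hold.*

1. *Uniformly over admissible models and directions,*
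$$|\partial_yG|+|\partial_y^2G|+|\partial_\nu G|+|\partial_y\partial_\nu G|+|\partial_\nu\partial_{\nu'}G|\prec1 .$$
2. *At the model $(\theta_0,F)$, let $\nu=\boldsymbol\delta_{e+u^\top z}-\boldsymbol\delta_e$ with $|e|\lesssim1$ and $|u|\lesssim n^{-1/2}$. Then $\partial_\nu G\prec n^{-1/2}$.*

**Proposition 4 (Linearisation).** *Let the null hypothesis and Assumption 1 hold, and let $y_0$ lie in a compact subset of $(0,\infty)$. There are a nonrandom vector $\gamma$ and a nonrandom function $\psi$, depending on $n$ and $y_0$, with $F\psi=0$ and $|\gamma|+\sup|\psi|+\operatorname{Lip}(\psi)\prec1$, such that w.o.p., uniformly for $|y-y_0|\prec n^{-1/2}$,*
$$P^*(T_n^*\le y)=G(y;\theta_0,F)+\gamma^\top(\tilde\theta-\theta_0)+\frac1n\sum_t\psi(\varepsilon_t)+O_\prec(n^{-1}).$$

The linear terms are of order about $n^{-1/2}$. The main result says that they have almost no effect on the size.

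**Theorem 5.** *Under the null hypothesis and Assumption 1, for every $\epsilon>0$ and $\alpha_0\in(0,1/2)$,*
$$\sup_{\alpha_0\le\alpha\le1-\alpha_0}\big|P(p_n^*\le\alpha)-\alpha\big|=O(n^{-1+\epsilon}).$$

*Remark 6.* The smoothing and the auxiliary models occur only in the proof. The constant in Theorem 5 depends on the model, and no uniformity near the unit circle is claimed. The range $[r_L,r_U]$ is fixed, as in the limit theory of GGR, so ranges given by sample percentiles are not covered. We prove no lower bound for this test or for the asymptotic test.

## 4 Two consequences

In practice only $B$ bootstrap statistics $T_n^{*1},\dots,T_n^{*B}$ are drawn.

**Corollary 7.** *Under the conditions of Theorem 5, fix $\alpha\in(0,1)$, let $B\ge(\log n)^2$, and suppose that $j=\alpha(B+1)$ is an integer. The test that rejects when fewer than $j$ of the $T_n^{*b}$ are at least $T_n$ has null rejection probability $\alpha+O(n^{-1+\epsilon})$.*

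GGR apply their test to a panel of short series and count the rejections. The binomial approximation to this count remains valid for panels almost as large as $n^2$.

**Corollary 8.** *Consider $N$ independent series of length $n$, each following one of finitely many null models that satisfy Assumption 1. For fixed $\alpha\in(0,1)$, the number of series with $p_n^*\le\alpha$ is within total variation distance $O(N^{1/2}n^{-1+\epsilon})$ of the binomial law with parameters $N$ and $\alpha$.*

## 5 Proofs

### Proof of Proposition 3

**PART 1.** Steps 1–4 construct and study a Gaussian component of the score. Steps 5–8 use it to measure the effect of changing one or two innovations. Step 9 sums these effects.

*Step 1: cells.* Take $e_t=X_t-\theta^\top z_t-E_Q\varepsilon$, and let $\bar M(r)$ be the stationary mean of $M(r)$.

Bisect $(r_L,r_U]$ repeatedly down to a length $g\asymp n^{-1+2\delta}$. The resulting intervals, including $(r_L,r_U]$, are the *cells*. The letter $D$ denotes a finest cell, and the grid point $r_L$ is attached to the leftmost cells. Put $I_0=(-\infty,r_L]$, with the convention $|I_0|=1$. We write $a(I)$ for the increment of a function $a$ over $I$.

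For $v=(v_0,\dots,v_p)$ and a cell $I$ with left end $r_I$, let $|v|_I$ be the Euclidean norm of $v$ after $v_d$ has been replaced by $(v_d-r_Iv_0)/|I|$. Set $|v|_{I_0}=|v|$. Then $|z_t|_I\lesssim1$ whenever $U_t$ is within $C|I|$ of $I$.

By Lemma A.1, w.o.p., for all cells $I$ and for $I=I_0$,
$$|(M-\bar M)(I)v|_I\lesssim\Big(\frac{|I|}n\Big)^{1/2}|v|,\qquad \#\{t:U_t\in I\}\lesssim n|I|,\qquad \max_{r\in\mathcal R}|S(I\cap(-\infty,r])|_I\lesssim|I|^{1/2}.\tag{2}$$
Also $|M-\bar M|\lesssim n^{-1/2}$, $|S|\lesssim1$, and the eigenvalues of $M$ and $\Omega(r)$ lie in $[c,C]$.

On this event, the derivatives of $\chi(\Xi)$ in $(Z,\Omega)$ are polynomially bounded. Its derivatives in $y$ are always polynomially bounded. Negligible events therefore remain negligible after differentiation.

*Step 2: a Gaussian component.* Cut time into blocks of length $k$, and let $\mathcal C=[r_L-2,r_U+2]^p$. The discrepancy is bounded, so $|\mathsf A^k\Delta_t|\le\rho/2$ for large $k$.

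Suppose that a block starts with $x_t\in\mathcal C$. By admissibility, the conditional law of its $k$ values and its final discrepancy dominates $c$ times a fixed law. Under that law the values are uniform on $[r_U+1,r_U+2]^k$, and the final discrepancy is independent and uniform on $\{|\Delta|\le\rho/2\}$, or zero if $\eta=0$. We realise this component by tossing a coin, and call the block a *renewal block* when the coin succeeds. Discrepancies inside a renewal block do not affect the statistic and are discarded.

From any state of size $\lesssim1$, the chain lies in a fixed ball with probability at least $1/2$ at each time more than $C\log K$ steps later. Another $p$ steps give a density at least $c$ on $\mathcal C$, if $R$ is large. Hence
$$\text{given the past, the state $K$ or more steps ahead has density at least $c$ on }\mathcal C.\tag{3}$$
In particular, w.o.p. every stretch of $L$ times contains a renewal block.

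Number the values of a renewal block $X_1,\dots,X_k$. Consider its $p+2$ *totals* $\sum_iX_i$ and $\sum_iX_iX_{i-j}$, $0\le j\le p$. For $p<i\le k-p$, their derivative in $X_i$ is
$$(1,\ 2X_i,\ X_{i-1}+X_{i+1},\ \dots,\ X_{i-p}+X_{i+p}).$$
Select $p+2$ such indices, more than $2p$ apart. The corresponding vectors vary independently over open subsets of $\{1\}\times\mathbb R^{p+1}$, so they are linearly independent at some interior point of the box.

Near that point, the totals and the unselected values form a coordinate system, uniformly over starting states in $\mathcal C$. In these coordinates the law of the block has density at least $c$ on a cube of fixed size. Put $\tau=K^{-2}$. With a second coin, of success probability $c\tau$, we can therefore make $X_1$ independent of the other coordinates and Gaussian with variance $3\tau^2$. The truncation of this Gaussian to the cube is negligible.

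Call the first time $t$ of a block *free* if both coins succeed, $U_t\le r_U$, and $X_{t-j}\ge r_U+1$ for $1\le j<d$. All other locations in that block then exceed $r_U$. Let $\mathcal G$ contain everything except the Gaussian coordinates at the free times.

Varying these coordinates preserves the totals and the last $p$ values of every block. It therefore preserves $S$, $M$ and $\tilde\sigma^2$. It also preserves $M(r)$ for $r\le r_U$. Thus, given $\mathcal G$, the function $\Omega$ is fixed and
$$Z=Z_0+W(\zeta+\zeta'+\zeta''),\qquad Wb(r)=\tau n^{-1/2}\sum_{t\ \mathrm{free}}z_tb_tI(U_t\le r).\tag{4}$$
Here $\zeta,\zeta',\zeta''$ are independent standard Gaussian vectors indexed by the free times. Each of the three Gaussian paths has supremum $O(\tau K)=o(1)$ w.o.p.

Let $N_I$ be the sum of $z_tz_t^\top$ over the free times located in $I$. In the coordinates that define $|\cdot|_I$, choose $p+1$ small boxes in general position, compatible with being free and located in $I$. By (3) and Chernoff's bound, w.o.p. each receives at least $K^{-C}n|I|$ free times. Consequently
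$$v^\top N_I^{-1}v\lesssim|v|_I^2/(n|I|).\tag{5}$$

Define $b^{I,v}_t=\tau^{-1}z_t^\top N_I^{-1}v\,I(U_t\in I)$. The path $Wb^{I,v}$ is zero to the left of $I$ and equals $n^{-1/2}v$ to its right. Moreover,
$$\|b^{I,v}\|\lesssim\frac{|v|_I}{(n|I|)^{1/2}},\qquad |Wb(r)|_I\lesssim|I|^{1/2}\|b\|\quad\text{for every $b$ supported in }I.\tag{6}$$

*Step 3: a monotone coordinate.* Let $b$ be the sum of the vectors $b^{I,\sqrt nZ_0(I)}$ over $I_0$ and the cells of one level, of length about $K^{-C_0}$. By (2) and (6), a large $C_0$ gives $\sup|Wb-Z_0|=o(1)$ and $\|b\|\lesssim1$.

For large $C_1$, write $\zeta''=\omega K^{-C_1}b+\text{remainder}$, with $\omega$ standard normal and independent of the remainder. Add the remainder to $\mathcal G$. At negligible cost, give $\omega$ a smooth distribution function $\Phi$, supported in $[-K,K]$, with $\Phi'$ and $\Phi''$ bounded.

A *perturbation* is a function $\mathbf e=(\dot Z(r),\dot\Omega(r))_r$ added to $(Z,\Omega)$, and $\|\mathbf e\|$ is its supremum norm. It is *small* if $\|\mathbf e\|\lesssim n^{-1}$. It is *allowed* if it is a small perturbation plus $(w,0)$, where $|w(r)|_D\lesssim n^{-1/2}$ for $r\in D$. To *delete* a cell is to remove its terms from $\Xi$.

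W.o.p., under every allowed perturbation and for all $|\omega|\le2K$, we have $Z=Z_0+o(1)$. Hence, with $u_r=\Omega(r)^{-1}Z(r)$,
$$v_r:=\partial_\omega q_r=2K^{-C_1}u_r^\top Wb(r)\in[K^{-C},K^C]\qquad\text{whenever }q_r\ge\tfrac12 .\tag{7}$$

Put $\Gamma=\int\chi(\Xi)\,d\Phi(\omega)$, and let $\Gamma(\mathbf e)$ be its perturbed value. By (7), for fixed $\ell$ the event $\Xi\le\ell$ has the form $\omega\le\Theta$. So $\Gamma$ is the average over $\ell$ of $\Phi(\Theta)$. Implicit differentiation gives
$$\partial\Gamma[\mathbf e]\lesssim\|\mathbf e\|,\qquad \partial^2\Gamma[\mathbf e,\mathbf e']\lesssim\beta\|\mathbf e\|\|\mathbf e'\|.\tag{8}$$
These bounds hold at every allowed perturbation and after any deletions. In particular $\partial_yG\lesssim1$. In Steps 4–8, expectations are conditional on $\mathcal G$.

*Step 4: few cells matter.* We claim that w.o.p., for each $J$ that is a cell or empty, there is a set $\mathcal A(J)$ of $\lesssim1$ finest cells with the following property:

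> Under any allowed perturbation, and with $J$ deleted, deleting further finest cells outside $\mathcal A(J)$ changes $\Gamma$ and its derivatives negligibly.

Choose a uniformly well-conditioned basis $v^1,\dots,v^p$ of the space $\{v:v_d=r_Dv_0\}$. For $r\in D$ let
$$|u_r|_*=\max_j|u_r^\top v^j|,\qquad m_r=n^{\delta/4}\big(n^{-1/2}|u_r|_*+h\big).$$
An allowed perturbation changes $q_r$ by $\lesssim n^{-1/2}|u_r|_*+n^{-1}$, which is less than $m_r/2$. For fixed $\omega$, say that $D$ *touches* if $q_r\ge1-m_r$ for some $r\in D$. Say that it *crosses* if $q_r\ge1+m_r$ for some $r\in D$.

Let $D$ have two neighbours, and put $\lambda=n^{-1/2+3\delta/4}$. By (6) there are shifts of $\zeta$, supported in the two neighbours and of norm $\lesssim n^{-\delta/4}$, that add $\pm\lambda v^j$ to $Z$ on $D$ and change nothing outside the three cells. One of these $2p$ shifts raises a given $q_r$ by at least $2\lambda|u_r|_*+c\lambda^2$. It raises $m_r$ by at most $Ch$. It therefore turns touching into crossing.

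Consider every third finest cell. Condition on everything except the components of $\zeta$ spanned by the shifts attached to these cells. The cells are then independent. The likelihood ratio of each shift is at most 2 w.o.p., so the conditional probabilities of touching and crossing satisfy $t_D\le4p\,c_D$. For the cells of this family outside $J$,
$$E\Big[I(\text{none crosses})\big(1+\tfrac1{4p}\big)^{\#\text{touching}}\Big]\le\prod_D\Big(1-c_D+\frac{t_D}{4p}\Big)\le2 .$$
Thus, w.o.p., if no cell outside $J$ crosses, then at most $3K+2$ cells outside $J$ touch. This holds simultaneously for all $J$ and all $\omega$ in a net of $[-K,K]$ with mesh $1/n$.

Let $\omega_+$ be the first net point at which a cell outside $J$ crosses. Let $\omega_-$ be the preceding net point, or $K$ if $\omega_+$ does not exist. Let $\mathcal A(J)$ consist of the cells outside $J$ that touch at $\omega_-$ and of one that crosses at $\omega_+$, whenever these points exist.

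By (7), $\Xi>2$ for $\omega\ge\omega_+$, before and after the further deletions. For smaller $\omega$, the deleted terms have $q_r\le1-n^{\delta/4}h/3$ and are negligible. This proves the claim.

Call a cell *active* if it contains a member of $\mathcal A(\emptyset)$, and let $P_I$ be the probability that $I$ is active. Then $\sum_IP_I\lesssim1$.

Let $\mathcal V_I=\{b^{I,v}:v\in\mathbb R^{p+1}\}$. For a cell with halves $I',I''$, put $\mathcal W_I=(\mathcal V_{I'}\oplus\mathcal V_{I''})\ominus\mathcal V_I$. For the largest cell, add $\mathcal V_I\oplus\mathcal V_{I_0}$ to $\mathcal W_I$. These spaces are orthogonal, and $W$ maps $\mathcal W_I$ to paths that vanish on $\mathcal R\setminus I$. Write $b_I$ for the projection of $b$ on $\mathcal W_I$. Order the cells by decreasing length, and let $b_{\le I}$ and $b_{<I}$ be the partial sums.

Suppose that $Y$ has mean zero in $\zeta_I$ given the other components, that $EY^2\le n^C$, and that $|Y|\lesssim a$ w.o.p. Then, for nonrandom $\mathbf e$,
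$$E[Y\Gamma]\lesssim aP_I|I|^{1/2},\qquad E\big[Y\,\partial\Gamma[\mathbf e]\big]\lesssim aP_I\|\mathbf e\|.\tag{9}$$
To see this, subtract the value of $\Gamma$, or of $\partial\Gamma[\mathbf e]$, at an independent resampling of $\zeta_I$. The difference is negligible unless $I$ is active in one of the two configurations. In that case it is bounded using (6) and (8).

*Step 5: isolating the altered innovations.* Suppose that directions are inserted at times $s\le t\le s+7L$, both more than $4L$ from the ends of the sample. The case $s=t$ means a single direction.

Take the first renewal block in $[s-3L,s-2L]$ and the last in $[t+2L,t+3L]$, and declare them not free. The *group* $A$ consists of the observations after the first block, up to the $p$th observation of the second. The other observations form the *base*. Steps 1–4 apply to the base, and from now on $Z,\Omega,\Pi,\Gamma$ refer to it.

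The base, together with the two blocks, has the same law as in the unaltered model. Given it, the group is integrated against
$$\mu=(\text{signed forward law between the two blocks})\times I(x_{\rm end}\in\mathcal C)/\varpi .$$
Here $x_{\rm end}$ is the state at the start of the second block, and $\varpi\ge c$ is the unaltered probability that $x_{\rm end}\in\mathcal C$. Two times more than $7L$ apart give two groups $A,B$ and a product measure $\mu\otimes\mu'$. The same construction with no direction inserted gives a probability measure $\mu$.

For every cell $I$,
$$|\mu|(\text{all})\lesssim1,\qquad |\mu|(A\text{ has a location in }I)\lesssim|I|.\tag{10}$$
Indeed, locations taken from the two blocks exceed $r_U$. Since $\phi_p\ne0$, infinitely many moving average coefficients are nonzero. Every other location therefore contains an unaltered innovation of the group with a coefficient bounded away from zero.

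Two recursions driven by the same innovations agree up to a negligible error after $L$ steps. By the density bounds, their indicators agree w.o.p. Hence the factor $I(x_{\rm end}\in\mathcal C)/\varpi$ integrates to 1 given the path up to time $t+L$, and later observations do not depend on the altered innovations.

Let $S_A(r)$ and $M_A(r)$ be the unnormalised contributions of $A$ to $S(r)$ and $M(r)$. The preceding remarks, the zero mass of a direction and the martingale property give the following, up to negligible terms.

- If at least one direction is inserted, $\mu$ has total mass zero.
- For one direction $\nu$ with drift $\vartheta$, we have $\int S_A\,d\mu=\bar M(\cdot)\vartheta$ and $\int M_A\,d\mu=\dot M_\nu$. Here $\dot M_\nu=\sum_{j\ge1}\dot M_{\nu,j}$, and $\dot M_{\nu,j}(r)$ is the integral of $z_jz_j^\top I(U_j\le r)$ for the stationary chain with $\nu$ inserted at time 0.
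- For $\nu$ at $s$ and $\nu'$ at $t>s$, we have $\int S_A\,d\mu=\dot M_{\nu,t-s}\vartheta'$.

*Step 6: the effect of a group.* Let $b_A$ be the sum of the vectors $b^{I,\Pi S_A(I)}$ over $I_0$ and the finest cells. Then $Wb_A=n^{-1/2}\Pi S_A$ at all cell endpoints. By (6), adding $A$ to the base changes $(Z,\Omega)$ by
$$(Wb_A+w_A,\,0)+\mathbf e_A .$$
Here $w_A$ is allowed and vanishes outside the finest cells that contain a location of $A$. The perturbation $\mathbf e_A$ is small. Up to $O_\prec(n^{-3/2})$, it is the first-order change of $(Z,\Omega)$ caused by $M_A$ and $\sum_Ae_t^2$, so it is additive over the observations of $A$ to that order.

Adding two groups produces the sum of their effects and the interaction
$$\mathbf e_{AB}=-n^{-3/2}\big(\Pi M_A\,M^{-1}S_B(\infty)+\Pi M_B\,M^{-1}S_A(\infty),\ 0\big)+O_\prec(n^{-2}).\tag{11}$$

The shift $b_A$ is absorbed by the likelihood ratio $\Lambda(b_A)=\exp(b_A^\top\zeta-\|b_A\|^2/2)$. For a second group we use $\zeta'$ instead. From (2) and (6),
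$$\|b_{A,I}\|\lesssim\frac{I(A\text{ has a location in }I)+|I|}{(n|I|)^{1/2}},\qquad \|b_{A,\le I}\|\lesssim(n|I|)^{-1/2}.\tag{12}$$
In particular $\|b_A\|\lesssim n^{-\delta}$, and $\Lambda(b_A)\le2$ w.o.p.

For $j=1,2,3$, let $\Lambda_j(b)$ be $\Lambda(b)$ minus its Taylor terms of degree less than $j$ in $b$. Then $\Lambda_j(b_A)=\sum_I\Lambda_{j,I}$, where $\Lambda_{j,I}=\Lambda_j(b_{A,\le I})-\Lambda_j(b_{A,<I})$. Each $\Lambda_{j,I}$ has mean zero in $\zeta_I$. By Taylor's formula, (10) and (12),
$$\Lambda_{j,I}\lesssim\|b_{A,I}\|\,\|b_{A,\le I}\|^{j-1}\ \ \text{w.o.p.},\qquad \int\|b_{A,I}\|\,\|b_{A,\le I}\|^{j-1}d|\mu|\lesssim\frac{|I|}{(n|I|)^{j/2}}.\tag{13}$$

For a single direction, the mean shift $\bar b=\int b_A\,d\mu$ is much smaller. Indeed,
$$\Pi\bar M(r)\vartheta=(\bar M-M)(r)\vartheta+M(r)M^{-1}(M-\bar M)\vartheta ,$$
so (2) and (6) give
$$\|\bar b_I\|\lesssim|\vartheta|/n\quad\text{for every }I.\tag{14}$$
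This is where we use the invariance of the statistic to the autoregressive parameter.

*Step 7: second derivatives along small perturbations.* We claim that
$$\iint E\sup\big|\partial^2\Gamma[\mathbf e_A,\mathbf e_B]\big|\,d|\mu|\,d|\mu'|\prec n^{-2},\qquad \int E\sup\sup_{\|\mathbf e\|\le1}\big|\partial^2\Gamma[\mathbf e_A,\mathbf e]\big|\,d|\mu|\prec n^{-1/2}.\tag{15}$$
The unmarked suprema are over the small perturbations at which the derivative is evaluated. In the first bound, either or both of $\mathbf e_A,\mathbf e_B$ may be replaced by $(0,\Omega/n)$, which corresponds to a change of $y$. We prove the bounds for $\Phi(\Theta)$ with $\ell$ fixed.

Let $\langle\cdot\rangle$ be the average over $r$ with weights proportional to $e^{\beta q_r}$ at $\omega=\Theta$. Only points with $|q_r-1|\le K/\beta$ carry non-negligible weight, and we consider only those. Put $a_r=\partial q_r[\mathbf e]/v_r$ and $\bar a=\langle va\rangle/\langle v\rangle$, and define $a',\bar a'$ from $\mathbf e'$ in the same way. Differentiating $\Xi=\ell$ gives $\partial\Theta[\mathbf e]=-\bar a$ and
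$$\partial^2\Theta[\mathbf e,\mathbf e']=-\beta\,\frac{\langle v^2(a-\bar a)(a'-\bar a')\rangle}{\langle v\rangle}+O(K^C\|\mathbf e\|\|\mathbf e'\|).\tag{16}$$

Put $\tilde u_r=u_r/v_r$ and
$$\gamma_r=\nabla_\zeta q_r/v_r=\big(2\tau n^{-1/2}\tilde u_r^\top z_tI(U_t\le r)\big)_{t\ \rm free}.$$
Let $\varrho_{rr'}=\|\gamma_r-\gamma_{r'}\|$, and let $\varrho^2$ be the double average of $\varrho_{rr'}^2$.

Sum the identity behind (16) over the coordinates of $\zeta$. The gradient and Laplacian of $q_r$ and the gradient of $v_r$ are all $\lesssim1$. Hence $\beta\varrho^2\lesssim K^C-\nabla^2_\zeta\Theta$, where $\nabla^2_\zeta$ is the Laplacian. Gaussian integration by parts gives
$$E\nabla_\zeta^2\Phi(\Theta)=E[\zeta^\top\nabla_\zeta\Phi(\Theta)].$$
A cutoff to the region where (7) holds introduces only negligible terms. The right side is a derivative along the path $W\zeta$, so it is $\lesssim1$. Since also $\Phi''(\Theta)\|\nabla_\zeta\Theta\|^2\lesssim1$, we obtain
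$$E[\Phi'(\Theta)\,\beta\varrho^2]\lesssim1.\tag{17}$$

Next we show that, for $\mathbf e=\mathbf e_A$ and $r<r'$,
$$\int|a_r-a_{r'}|\,d|\mu|\prec n^{-1}(\varrho_{rr'}+n^{-1/2}).\tag{18}$$
We have $a_r=2\tilde u_r^\top\dot Z-v_r\tilde u_r^\top\dot\Omega\tilde u_r$ and $v_r^2=q_r/\tilde u_r^\top\Omega(r)\tilde u_r$. By the formulas for $Z$ and $\Sigma$, up to $O_\prec(n^{-1/2})$ the quantity $na_r$ is a function of
$$\big(\tilde u_r,\ M(r)\tilde u_r,\ M_A(r)\tilde u_r\big)$$
with Lipschitz constant $\lesssim1$.

The free times located in $I_0$ and (5) give $|\tilde u_r-\tilde u_{r'}|\lesssim\varrho_{rr'}$. If $r'-r\ge4g$, then $(r,r']$ contains a cell $I$ with $|I|\ge(r'-r)/4$, and $\tilde u_{r'}^\top N_I\tilde u_{r'}\lesssim n\varrho_{rr'}^2$. By (5), every observation located in $(r,r']$ then satisfies
$$|\tilde u_{r'}^\top z_t|\lesssim\varrho_{rr'}(r'-r)^{-1/2}.$$
Together with (2) and (10), this gives, for all $r<r'$,
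$$|(M(r')-M(r))\tilde u_{r'}|+\int|(M_A(r')-M_A(r))\tilde u_{r'}|\,d|\mu|\lesssim\varrho_{rr'}+g .$$
This proves (18). The same proof covers $\mathbf e=(0,\Omega/n)$.

Finally, a small perturbation changes $\Theta,q_r,u_r,v_r$ and $\Phi'(\Theta)$ by $\lesssim n^{-1}$. Since $\beta=n^{1-\delta}$, it changes the weights by a factor of at most 2. Now (15) follows from (16)–(18), with the Cauchy–Schwarz inequality for the second bound. Applied without any group, the argument also gives
$$E|\partial_y^2\Phi(\Theta)|\prec1,\qquad\text{and hence}\qquad\partial_y^2G\prec1.\tag{19}$$

*Step 8: expansions.* Let $\Gamma^A$ and $\Gamma^{A,B}$ denote $\Gamma$ with the groups added.

*(a) One group.* Put $\mathfrak B(b,b')=E[\Gamma\{(b^\top\zeta)(b'^\top\zeta)-b^\top b'\}]$. Then
$$E\Gamma^A=E\Gamma+E[\Gamma\,b_A^\top\zeta]+\tfrac12\mathfrak B(b_A,b_A)+E\partial\Gamma[\mathbf e_A]+R_A,\qquad\int|R_A|\,d|\mu|\prec n^{-3/2}.\tag{20}$$
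To prove this, start from $E\Gamma^A=E[\Lambda(b_A)\Gamma(\mathbf e_A+w_A)]$ and bound four errors after integration against $|\mu|$.

- Dropping $w_A$ costs $\lesssim n^{-1/2}$, and only when $A$ has a location in an active finest cell. By (10), the error is $\lesssim n^{-1/2}g$.
- Replacing $\Gamma(\mathbf e_A)$ by $\Gamma+\partial\Gamma[\mathbf e_A]$ costs $\prec n^{-3/2}$, by (15).
- The term $E[\Lambda_1(b_A)\partial\Gamma[\mathbf e_A]]$ contributes $\lesssim n^{-3/2}\sum_IP_I$, by (9) and (13).
- The same bound holds for $E[\Lambda_3(b_A)\Gamma]$, because of the factor $|I|^{1/2}$ in (9).

Telescoping as in Step 6 also gives
$$\mathfrak B(b,b')\lesssim\sum_IP_I\big(\|b_I\|\|b'_{\le I}\|+\|b'_I\|\|b_{\le I}\|\big).\tag{21}$$
So the third and fourth terms of (20) integrate to $O_\prec(n^{-1})$. The second term integrates to $E\partial\Gamma[W\bar b]$, where we identify a path $a$ with the perturbation $(a,0)$. By (6) and (10), $W\bar b=n^{-1/2}\Pi\int S_A\,d\mu+O_\prec(n^{-3/2})$. Therefore
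$$\int E\Gamma^A\,d\mu=n^{-1/2}E\partial\Gamma\Big[\Pi\!\int S_A\,d\mu\Big]+O_\prec(n^{-1}).\tag{22}$$
For a single direction, (9) and (14) bound the integral of the second term by $K^C|\vartheta|/n$. In that case
$$\int E\Gamma^A\,d\mu\prec n^{-1}.\tag{23}$$

*(b) Stability of first derivatives.* Let $\|\mathbf e\|\lesssim1$, where $\mathbf e$ may depend on $A,B$ but not on the Gaussian variables. Then
$$\iint\big|E\partial\Gamma^{A,B}[\mathbf e]-E\partial\Gamma[\mathbf e]\big|\,d|\mu|\,d|\mu'|\prec n^{-1/2}.\tag{24}$$
Indeed, we remove $\mathbf e_{AB}$ using (8), then $w_A,w_B$ using Step 4 and (10), then $\mathbf e_A,\mathbf e_B$ using (15). We remove the two likelihood ratios using (9) and (13). The same bound holds for one group, and with any fraction of $\mathbf e_{AB}$ in place of $\mathbf e_{AB}$.

*(c) Two groups, each with one direction.* We claim that
$$\iint E\Gamma^{A,B}\,d\mu\,d\mu'=-n^{-3/2}E\partial\Gamma\big[\Pi(\dot M_\nu\vartheta'+\dot M_{\nu'}\vartheta)\big]+O_\prec(n^{-2}).\tag{25}$$
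By (11), (24) and Step 5, the right side is the contribution of $\mathbf e_{AB}$. It remains to show that the integral is $O_\prec(n^{-2})$ when $\mathbf e_{AB}$ is omitted.

Apply to each group the identity
$$\Lambda(b)\Gamma(\mathbf e+w)=\Gamma+(b^\top\zeta)\Gamma+\Lambda_2(b)\Gamma+\Lambda(b)\{\Gamma(\mathbf e+w)-\Gamma(\mathbf e)\}+\Lambda(b)\{\Gamma(\mathbf e)-\Gamma\}.$$
The first term integrates to zero. Call the last term *small* and the middle three *local*.

Each local term can be written as a sum over cells $I$ of a weight times a difference between two configurations that agree outside $I$. The weights have nonrandom bounds whose integrals are $\prec n^{-1}$.

- For the second term, integrate first and use (14). For the third, use (13). In both cases the weight has mean zero in $\zeta_I$, so we may subtract the configuration with $I$ deleted. The weights of the other group depend only on $\zeta'$ and do not interfere.
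- For the fourth term, remove $w$ one finest cell at a time and use (10).

There are three kinds of products.

*Local with local.* The double difference over $(I,J)$ is bounded by 4. By Step 4 it is negligible if neither cell is active. It is also negligible if $J$ contains no member of $\mathcal A(\emptyset)\cup\mathcal A(I)$, and likewise with $I$ and $J$ exchanged. Only $\lesssim1$ pairs remain, and this set of pairs does not depend on $A,B$. The total is $\prec n^{-2}$.

*Local with small.* The double difference is $\lesssim n^{-1}$ by (8), and it is negligible unless $I$ is active. The total is $\prec n^{-2}$.

*Small with small.* The total is $\prec n^{-2}$ by (15).

This proves (25). The last two cases also apply when the second group is replaced by the derivative along $(0,\Omega/n)$. Since adding $A$ changes $\Omega$ by $\lesssim n^{-1}$, they give, for a single direction,
$$\partial_y\int E\Gamma^A\,d\mu\prec n^{-1}.\tag{26}$$

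*Step 9: summation.* Call a time an *edge time* if it is within $4L$ of an end of the sample. A direction at an edge time can be included in the base, by tossing no coin in its block and conditioning on its innovation. Lemma A.1 still applies.

Each edge time therefore contributes $\lesssim1$ to $\partial_\nu G$ and to $\partial_y\partial_\nu G$. With (23) and (26), both quantities are $\prec1$.

In $\partial_\nu\partial_{\nu'}G$, the pairs with both times within $12L$ of the ends contribute $\lesssim1$. Each of the other $O(nL)$ pairs containing an edge time contributes $\prec n^{-1}$, by (23).

For the remaining pairs, let $\mathcal D(a)$ be the expected derivative of $\chi(\Xi)$ along $\Pi a$ in the full unaltered sample, on the event that the eigenvalue bounds of Step 1 hold. This functional is linear, and $\mathcal D(a)\lesssim\sup|a|$. By (24), applied with no direction inserted, the unconditional mean of $\partial\Gamma[\Pi a]$ for any of our bases is $\mathcal D(a)+O_\prec(n^{-1/2}\sup|a|)$.

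Put $a=\dot M_\nu\vartheta'+\dot M_{\nu'}\vartheta$. By (22) and Step 5, the pairs with $|s-t|\le7L$ sum to
$$n^{1/2}\mathcal D(a)+O_\prec(1).$$
By (25), the other $n^2-O(nL)$ pairs sum to
$$-n^{1/2}\mathcal D(a)+O_\prec(1).$$
The leading terms cancel, which proves Part 1.

**PART 2.** Changing one innovation changes $\tilde T$ by $\lesssim n^{-1/2}$ w.o.p. By (8), the edge times therefore contribute $\lesssim n^{-1/2}$.

For any other time $s$, write $\mu=\mu_u-\mu_0$, where $\mu_u$ sets $\varepsilon_s=e+u^\top z_s$. We show that every term of (20) integrates to $O_\prec(n^{-3/2})$. The constant term cancels, and the remainder has the required order. The linear term is $\lesssim|u|/n$ by (14).

For the quadratic term and the additive part of $\mathbf e_A$, split $A$ into the observations $A^-$ up to time $s$ and the later observations $A^+$.

*Terms involving only $A^-$.* The factor $I(x_{\rm end}\in\mathcal C)/\varpi$ integrates to 1. The two measures then differ only by a shift of $e_s$ of size $\lesssim|u|$. These terms are polynomials in $e_s$ whose coefficients have absolute integrals $\lesssim n^{-1}$, by (8) and (21). The difference is $\lesssim|u|/n$.

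*The mixed term.* Given the path up to $s$, the weighted integral of $b_{A^+}$ is, up to a negligible error, a fixed vector. Indeed, the scores up to time $s+L$ are martingale differences, and later observations have forgotten that path. By (10) and (12), this vector has components $\lesssim(|I|/n)^{1/2}$. The preceding argument applies again.

*Terms involving only $A^+$.* The law of $A^+$ is obtained from that of $x_{s+1}$ by a fixed kernel. Since $\phi_p\ne0$, the state $x_{s+1}$ is an invertible affine function of $x_s$, smooth in $u$. Differentiate its density in $u$. The derivative is bounded by $K^C$ times a sum of densities of the same form, in each of which at most one of $\varepsilon_{s-1},\dots,\varepsilon_{s-p}$ has density proportional to $|f'|$.

The function $f'$ is bounded and integrable, so each resulting measure satisfies (10). Hence the marginal of $\mu_u-\mu_0$ on $A^+$ is $|u|$ times a signed measure satisfying (10). By (8) and (21), these terms contribute $\lesssim|u|/n$.

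Summing over $s$ completes the proof. ∎

### Proof of Proposition 4

For a law $F'$ on $\mathbb R$, let $JF'$ be the law of $(\varepsilon^\circ-h\eta,\eta)$, where $\varepsilon^\circ=e+n^{-5}\eta'$. Here $e\sim F'$, and $\eta,\eta'$ are uniform on $[-1,1]$, all independent.

Fix $y$ and a nonrandom $u$ with $|u|\lesssim n^{-1/2}$. Write $\mathsf G(F')=G(y;\theta_0+u,JF')$, and let $\hat F^u$ be the empirical law of $\varepsilon_t^u=\varepsilon_t-u^\top z_t$.

In this definition, replace $z_t$ by its stationary moving average truncated to $\varepsilon_{t-L+1},\dots,\varepsilon_{t-1}$, using fresh innovations before time 1. This alters $L$ atoms and moves the others negligibly. By Proposition 3 and Lemma A.2, it changes $\mathsf G(\hat F^u)$ by $O_\prec(n^{-1})$. The $\varepsilon_t^u$ are now stationary and $L$-dependent. Their law $F^u$ has density
$$f^u=f+(u^\top Ez_t)f'+O(|u|^2)\quad\text{in }L^1 .$$
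Influence functions below are considered on $|e|\le K^2$, since the remaining mass is negligible.

*Step 1: stability.* For $0\le s\le1$ let $F_s=F^u+s(\hat F^u-F^u)$. Let $\hat\psi_s(e)$ be the derivative of $\mathsf G$ at $F_s$ along $\boldsymbol\delta_e-F^u$. Then
$$\mathsf G(\hat F^u)-\mathsf G(F^u)=\int_0^1(\hat F^u-F^u)\hat\psi_s\,ds.\tag{27}$$
On the event of Lemma A.2, $\hat\psi_s\prec1$.

If two innovation vectors in this event differ in $m$ coordinates, the segment joining their laws $JF_s$ is admissible. By Proposition 3, their functions $\hat\psi_s$ differ by $\prec m/n$. Extend $\hat\psi_s(e)$ to all innovation vectors, keeping both bounds, by Lipschitz extension in the Hamming metric.

We use Theorem 4 of Bousquet, Klochkov and Zhivotovskiy (2020) in the following form. Let $Y_1,\dots,Y_N$ be independent. Let $g_i(Y)$ satisfy $E[g_i\mid Y_i]=E[g_i\mid (Y_j)_{j\ne i}]=0$, and suppose that $g_i$ changes by at most $b$ when one $Y_j$, $j\ne i$, is changed. Then, for $m\ge2$,
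$$\Big\|\sum_ig_i\Big\|_{L^m}\le12\sqrt2\,mNb\lceil\log_2N\rceil .$$

Let $t$ run through a residue class modulo $L$, and put $Y_t=(\varepsilon_{t-L+1},\dots,\varepsilon_t)$. Let $\hat\psi_s^{(t)}$ be $\hat\psi_s$ with $Y_t$ integrated out. The functions
$$g_t=(\boldsymbol\delta_{\varepsilon^u_t}-F^u)(\hat\psi_s^{(t)}-E\hat\psi_s)$$
satisfy these conditions with $b\prec n^{-1}$. Also $\hat\psi_s^{(t)}-\hat\psi_s\prec n^{-1}$. Summing over the residue classes gives
$$(\hat F^u-F^u)(\hat\psi_s-E\hat\psi_s)\prec n^{-1}\quad\text{in every }L^m.\tag{28}$$
Hence, w.o.p., (27) equals $(\hat F^u-F^u)\bar\psi+O_\prec(n^{-1})$, where $\bar\psi=\int_0^1E\hat\psi_s\,ds$.

Let $\nu$ be a fixed light probability law, with $\lambda\le1/2$ and $\lambda\nu\le F^u$. The same argument applies to mixtures with $\nu$. Taking expectations removes the linear term and gives
$$E\,\mathsf G((1-\lambda)F_s+\lambda\nu)=\mathsf G((1-\lambda)F^u+\lambda\nu)+O_\prec(n^{-1}).\tag{29}$$

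*Step 2: identifying $\bar\psi$.* Let $\psi^u(e)$ be the derivative of $G(y;\theta_0+u,\cdot)$ at $F^u$ along $\boldsymbol\delta_e-F^u$, in the model with $\eta=0$. Put $H=\bar\psi-\psi^u$.

By Lemma A.3, $\mathsf G$ may be replaced by $G$ on the right of (29). Subtract the case $\lambda=0$, expand both sides using Proposition 3, and integrate over $s$. Since $E[F_s\hat\psi_s]\prec n^{-1}$ by (28), we obtain
$$\lambda\,\nu H\prec\lambda^2+n^{-1}.$$
Choose $\lambda\nu=n^{-C_2\delta}H_+F^u$, which meets the conditions of (29) for large $C_2$. Then
$$n^{-C_2\delta}F^uH_+^2\prec n^{-2C_2\delta}F^uH_+^2+n^{-1},$$
with an implied exponent independent of $C_2$. Thus $F^uH_+^2\prec n^{-1}$, and the same holds for $H_-$. Bernstein's inequality on residue classes now gives $(\hat F^u-F^u)H\prec n^{-1}$ w.o.p.

*Step 3: dependence on $u$.* Consider the models $(\theta_0+\lambda u,\,F+\lambda(F^u-F))$, $0\le\lambda\le1$, with innovation densities $f_\lambda$. The first two $\lambda$-derivatives of their transition density are
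$$-(u^\top z)f_\lambda'+f^u-f,\qquad (u^\top z)^2f_\lambda''-2(u^\top z)(f^u-f)'.$$
These are $n^{-1/2}$ and $n^{-1}$ times a direction, respectively. Taylor's formula and Proposition 3 give
$$G(y;\theta_0+u,F^u)=G(y;\theta_0,F)+\gamma^\top u+O_\prec(n^{-1}),\qquad|\gamma|\prec1 .$$

Along the same path, consider the direction $\boldsymbol\delta_e-F^u$ translated by $(1-\lambda)u^\top z$. It prescribes a signed law for the next value of $X$ that does not depend on $\lambda$. By the bound on $\partial_\nu\partial_{\nu'}G$, the derivative of $G$ in this direction varies by $O_\prec(n^{-1/2})$ along the path.

At $\lambda=1$ this derivative is $\psi^u(e)$. At $\lambda=0$ it is $\psi^0(e)+O_\prec(n^{-1/2})$, by Parts 1 and 2 of Proposition 3. Hence $\psi^u-\psi^0\prec n^{-1/2}$.

Part 2, applied to a shift of the intercept, also shows that $\psi^0$ oscillates by $\prec n^{-1/2}$ on intervals of length $n^{-1/2}$. Interpolate $\psi^0$ linearly at this mesh, extend it by constants, and centre it under $F$. The resulting function $\psi$ has $\sup|\psi|+\operatorname{Lip}(\psi)\prec1$ and $\psi-\psi^0\prec n^{-1/2}$.

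Therefore $\psi^u(\varepsilon_t^u)-\psi(\varepsilon_t)\prec n^{-1/2}$. Another application of Bernstein's inequality yields, w.o.p.,
$$\mathsf G(\hat F^u)=G(y;\theta_0,F)+\gamma^\top u+n^{-1}\sum_t\psi(\varepsilon_t)+O_\prec(n^{-1}).\tag{30}$$
Since $\partial_y\partial_\nu G\prec1$, the vector $\gamma$ and the function $\psi$ constructed at $y_0$ serve for all $|y-y_0|\prec n^{-1/2}$.

*Step 4: random $u$.* The density of a law $JF'$ has total variation at most $n^C$. So the left side of (30) is $n^C$-Lipschitz in $(y,u)$, up to negligible terms. A union bound over a polynomial net makes (30) uniform in $(y,u)$.

Take $u=\tilde\theta-\theta_0$, which is $\lesssim n^{-1/2}$ w.o.p. The untruncated $\hat F^u$ is then $\hat F$, and Lemma A.3 completes the proof. ∎

### Proof of Theorem 5

Write $G(y)=G(y;\theta_0,F)$, and let $G(y_\alpha)=1-\alpha$. By Lemma A.4, $y_\alpha$ stays in a compact subset of $(0,\infty)$ and $G'(y_\alpha)\ge c$.

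W.o.p., $\tilde\theta-\theta_0=\bar M^{-1}n^{-1}\sum_tz_t\varepsilon_t+O_\prec(n^{-1})$. Take $y_0=y_\alpha$ in Proposition 4 and put
$$\kappa=\frac1n\sum_t\varphi(z_t,\varepsilon_t),\qquad \varphi(z,e)=\frac{\psi(e)+\gamma^\top\bar M^{-1}z\,e}{G'(y_\alpha)} .$$
Then $\kappa\prec n^{-1/2}$ w.o.p. Since $G''\prec1$, we have for $|y-y_\alpha|\prec n^{-1/2}$
$$P^*(T_n^*\le y)=1-\alpha+G'(y_\alpha)(y-y_\alpha+\kappa)+O_\prec(n^{-1}).$$
By monotonicity, w.o.p. the event $\{p_n^*\le\alpha\}$ lies between two events of the form $\{T_n>y_\alpha-\kappa\pm n^{-1+C\delta}\}$. By Lemma A.3, we may replace $T_n$ by $\tilde T$. It thus suffices to prove
$$P(\tilde T\le y-\kappa)=G(y)+O_\prec(n^{-1}).\tag{31}$$

Apply Steps 2 and 3 of the proof of Proposition 3 to the full sample, and condition on everything except $\omega$. The values in a block that starts at a free time are Lipschitz functions of its Gaussian coordinate. The vector multiplying $\omega$ has norm at most 1. Hence $\kappa=\kappa(\omega)$ has Lipschitz constant $\prec n^{-1/2}$.

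The event in (31) is $\{\omega\le\Theta(y-\kappa(\omega))\}$, where $\Theta$, truncated to $[-2K,2K]$, has Lipschitz constant $\lesssim1$ in $y$. The value of $\kappa$ matters only for $\omega$ within $O_\prec(n^{-1/2})$ of $\Theta(y)$. There $\kappa(\omega)=\kappa_0+O_\prec(n^{-1})$, with $\kappa_0=\kappa(\Theta(y))$. The conditional probability of the event is therefore
$$\Phi(\Theta(y-\kappa_0))+O_\prec(n^{-1}).$$

Expand in $\kappa_0$. The remainder is at most $n^{-1/2+C\delta}$ times the integral of $|\partial_y^2\Phi(\Theta)|$ over a nonrandom interval of length $2n^{-1/2+C\delta}$. Its expectation is $\prec n^{-1}$ by (19). For the linear term, note that
$$\kappa_0\,\partial_y\Phi(\Theta(y))=\partial_y\int_{\omega\le\Theta(y)}\kappa(\omega)\,d\Phi(\omega).$$
It follows that
$$P(\tilde T\le y-\kappa)=G(y)-\partial_yE[\kappa\,\chi(\Xi)]+O_\prec(n^{-1}).$$

Finally, $E[\kappa\chi(\Xi)]=n^{-1}\partial_\nu G$ with $\nu(z,de)=\varphi(z,e)f(e)\,de$. This kernel has mass zero and a mean that is linear in $z$, so it is $n^{C\delta}$ times a direction. Proposition 3 gives $\partial_yE[\kappa\chi(\Xi)]\prec n^{-1}$, which proves (31).

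All bounds are uniform in $\alpha$ and in initial values bounded by $K$. Since $\delta$ can be taken arbitrarily small, the theorem follows. ∎

### Proofs of Corollaries 7 and 8

Let $V$ be the $j$th smallest of $B$ uniform variables independent of the data. The test of Corollary 7 rejects with probability $P(p_n^*\le V)$. We have $EV=\alpha$, and $V$ lies in a fixed compact subset of $(0,1)$ w.o.p. Apply Theorem 5 conditionally on $V$.

For Corollary 8, each rejection indicator has Kullback–Leibler divergence $O(n^{-2+2\epsilon})$ from the Bernoulli law with mean $\alpha$. Add the divergences and apply Pinsker's inequality. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83.

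Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Bose, A. (1988). Edgeworth correction by bootstrap in autoregressions. *Ann. Statist.* 16.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. COLT*. arXiv:1910.07833.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chan, K. S. (1990). Testing for threshold autoregression. *Ann. Statist.* 18.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Davidson, R. and MacKinnon, J. G. (1999). The size distortion of bootstrap tests. *Econometric Theory* 15.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64.

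Giannerini, S., Goracci, G. and Rahbek, A. (2022). The validity of bootstrap testing in the threshold framework. arXiv:2201.00028.

Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *Proc. NeurIPS*.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. *Econometrica* 64.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11.

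Tong, H. (1990). *Non-linear Time Series: A Dynamical System Approach*. Oxford University Press.

## Supplement

## A Auxiliary Lemmas

Assumption 1 holds throughout.

**Lemma A.1.** *In an admissible model, (2) and the bounds stated after it hold w.o.p. They still hold if one innovation has another light law, or if $\lesssim1$ observations are removed.*

*Proof.* Truncate the moving averages of $X$ and $X^\circ$ after $L$ terms. For $t>2L$, this changes the values negligibly. By the density bound, w.o.p. it changes no indicator at a grid point.

The summands are then $O(L)$-dependent. In the norm $|\cdot|_I$ they are $\lesssim1$ and have second moments $\lesssim|I|$. The score summands have mean zero. Apply Bernstein's inequality on residue classes, followed by a union bound. Any $\lesssim1$ exceptional terms are absorbed, since $n|I|\ge1$.

The stationary density of $x_t$ is at least $c$ on $\mathcal C$. Hence $\bar M(r_L)$ and $\bar M-\bar M(r_U)$ are uniformly positive definite. The eigenvalue bounds follow from $\Sigma(r)^{-1}=M(r)^{-1}+(M-M(r))^{-1}$ and $\operatorname{Var}\varepsilon\in[c,C]$. ∎

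**Lemma A.2.** *For suitable $\rho$ and $k$, w.o.p. the models $(\theta_0+u,J\hat F^u)$ and $(\theta_0+u,JF^u)$ are admissible for all $|u|\lesssim n^{-1/2}$. This holds with or without the truncation of $z_t$.*

*Proof.* Let $F^\circ$ be the law of $\varepsilon^\circ$. Bernstein's inequality on residue classes, polynomial nets and the boundedness of $f'$ give, w.o.p.,
$$\int_{|v-e|\le h}\exp\{i\xi(v-e)/h\}\,d(F^\circ-F)(v)\lesssim(h/n)^{1/2},$$
uniformly in $u$, in $|e|\lesssim1$ and in $|\xi|\le n^7$.

With $\xi=0$, this shows that the density of $\varepsilon$, namely $F^\circ[e-h,e+h]/(2h)$, equals $f(e)+o(1)$. The other requirements of property 1 in Definition 2 are immediate.

For $|e|\le R$, the characteristic function of $\eta$ given $\varepsilon=e$ is within $n^{-\delta/3}$ of $\sin\xi/\xi$ on $|\xi|\le n^7$. It is also at most $Cn^5/|\xi|$, because the conditional density has total variation $O(n^5)$. For an integer $m>21/\delta$, it therefore converges to $\sin\xi/\xi$ in $L^m(\mathbb R)$, uniformly in $e$ and $u$.

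Take $k=mp$ with $m$ large. Since $\phi_p\ne0$, any $p$ consecutive vectors $\mathsf A^j\iota$ form a basis of $\mathbb R^p$. Condition on $\varepsilon_1,\dots,\varepsilon_k\in[-R,R]$. By Hölder's inequality, the characteristic function of $\sum_j\mathsf A^{k-j}\iota\eta_j$ converges in $L^1(\mathbb R^p)$ to the one obtained with uniform $\eta_j$.

The densities thus converge uniformly. The limit is continuous and positive in the interior of its support. That support contains the parallelepiped $\{\sum_{j<p}a_j\mathsf A^j\iota:|a_j|\le1\}$, which does not depend on $k$. Choose $\rho$ so that the ball of radius $2\rho$ lies inside it. ∎

**Lemma A.3.** *Let $(\theta,F')$ be $(\tilde\theta,\hat F)$, on an event of overwhelming probability. Alternatively, let $F'$ have a bounded density, with $(\theta,F')$ and $(\theta,JF')$ admissible.*

*Then the statistic $T_n$ of the autoregression $(\theta,F')$ can be coupled with the variable $\tilde T$ of $(\theta,JF')$ so that $T_n-\tilde T\prec n^{-1}$ outside an event of probability $\prec n^{-1}$. In the second case, the same holds for $\tilde T$ computed from the series itself. The corresponding distribution functions differ by $O_\prec(n^{-1})$.*

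*Proof.* We first show that, outside an event of probability $\prec n^{-1}$, every $X_t$ with $t\ge1$ is more than $3n^{-4}$ from all earlier values and from $r_L,r_U$. For a bounded density, this is a union bound.

For $\hat F$, Bernstein's inequality shows that w.o.p. its characteristic function is at most $C/(1+\xi^2)+n^{-1/3}$ in modulus on $|\xi|\le n^5$.

There is a fixed $t_0$ such that, for $t\ge t_0$, each difference in question has twelve moving average coefficients bounded away from zero. Indeed, neither $1/(1-\sum_i\phi_iw^i)$ nor $(1-w^j)/(1-\sum_i\phi_iw^i)$ is a polynomial. The first function covers all large lags $j$, which leaves finitely many others.

Esseen's inequality (Petrov, 1995) states that
$$\sup_aP(|Y-a|\le\lambda)\le C\lambda\int_{|\xi|\le1/\lambda}|Ee^{i\xi Y}|\,d\xi .$$
It bounds each of these probabilities by $O(n^{-4})$. Each of the boundedly many cases with $t<t_0$ has probability $\lesssim h$, by the proof of Lemma A.2.

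On the separation event, the jitter $n^{-5}\eta'$ preserves the order of the locations, and every split of the sample is attained on $\mathcal R$.

Now replace the values $X^\circ$ by $X$, keeping the locations. This changes $M(r)$ and $\tilde\sigma^2$ by $\lesssim h$. It changes $S(r)$ by a martingale with increments $\lesssim hn^{-1/2}$, hence by $\lesssim h$ w.o.p. Finally, $\tilde T-\max_{\mathcal R}T_n(r)\lesssim\beta^{-1}$ by the definition of $\Xi$.

The statement about distribution functions follows from $\partial_yG\prec1$. ∎

**Lemma A.4.** *For small $\delta$, uniformly on compact subsets of $(0,\infty)$, we have $G(y;\theta_0,F)\to P(T_\infty\le y)$ and $\partial_yG(y;\theta_0,F)\ge c$ for large $n$.*

*Proof.* The distribution function of $T_\infty^{1/2}$ is the Gaussian measure of a centred ball. It is log-concave (Borell, 1974), lies strictly between 0 and 1 on $(0,\infty)$, and tends to 1. Its density is therefore bounded above and away from zero on compact subsets of $(0,\infty)$.

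We next obtain a crude rate. Take a dyadic grid of $m\asymp n^{1/100}$ thresholds, together with $\infty$. By Lemma A.1, w.o.p. $T_n^{1/2}$ is within $K^Cm^{-1/2}$ of a fixed Lipschitz function of the values of $S(\cdot)$ on this grid. The same holds for $T_\infty^{1/2}$ and the limiting Gaussian process.

Truncate the moving averages, and split time into blocks of length about $n^{1/4}$, separated by gaps of length $2L$. The gaps contribute $\lesssim n^{-1/8}$ to each coordinate. The block sums $Y_i$ are independent, centred, of dimension $m'=O(m)$, and satisfy $\sum_iE|Y_i|^3\lesssim m^{3/2}n^{-3/8}$.

Yurinskii's coupling (Pollard, 2002, Chapter 10) provides a Gaussian vector $Y$ with the covariance of $\sum_iY_i$ such that
$$P\Big(\Big|\sum_iY_i-Y\Big|>3\lambda\Big)\le Cb\Big(1+\frac{|\log b|}{m'}\Big),\qquad b=m'\lambda^{-3}\sum_iE|Y_i|^3 .$$
By the martingale property, this covariance is the limiting covariance times $1-O(Ln^{-1/4})$, up to negligible terms. Take $\lambda=n^{-1/100}$. With Lemma A.3, we obtain
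$$G(y)=P(T_\infty\le y)+O(n^{-c_0})$$
for some $c_0>0$ independent of $\delta$.

It follows that $G(y+n^{-c_0/2})-G(y)\ge c\,n^{-c_0/2}$. Since $\partial_y^2G\prec1$, the lower bound on $\partial_yG$ holds once $\delta$ is small enough. ∎
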